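# When is the true state sequence of an imprecise hidden Markov model maximal?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the set of maximal state sequences of a stationary imprecise hidden Markov model as a statistical estimator: how often does it contain the true hidden sequence, and how large is it? We assume positive lower probabilities. Under epistemic irrelevance, the probability of containing the truth stays bounded away from zero exactly when a certain drift $D$ is positive. For data from a precise model and $D\ge0$, it is of order $D+n^{-1/2}$, where $n$ is the length of the chain. The number of maximal sequences always grows exponentially, at a rate that we determine. Under strong independence, by contrast, the set either contains the truth with exponentially small probability, or says nothing about the states away from the two ends of the chain. Every non-trivial positive hidden Markov model has a range of contamination levels in which the epistemic estimator is informative and has non-vanishing coverage, while the strong one fails. We also obtain a universal relation between coverage and size when observation errors are rare.

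## 1. Introduction

Given the outputs of a hidden Markov model (HMM), the Viterbi algorithm returns a most probable sequence of hidden states. De Bock and de Cooman [5] extended this task to imprecise hidden Markov models (iHMMs) under epistemic irrelevance. Their EstiHMM algorithm returns all *maximal* state sequences. They evaluate it by counting these sequences and, in an application to character recognition, by recording how often the correct word is among them. They leave a theoretical analysis of the counts open.

Their second measurement suggests a question that does not seem to have been asked. *Does the probability that the true sequence is maximal survive as the chain gets long, and if so, at what price in the size of the set?* We call this probability the *coverage*. Maximality was not designed to provide it, and a long sequence has exponentially many competitors, any one of which may eliminate it.

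Later work on iHMMs has given further algorithms and experiments [4], also under strong independence [12]. For precise HMMs, Kuljus and Lember [11] prove limit theorems for the risks of the Viterbi sequence, and Allahverdyan and Galstyan [1] find exponentially many tied Viterbi sequences in a binary model. Nicosia [13] considers all sequences within a given tolerance of the optimum, and calibrates that tolerance by simulation. We know of no limit theorem for the coverage or the number of maximal sequences, under either notion of independence.

We recall the model in Section 2. In Section 3 we compare maximality with the requirement that an almost additive functional, read backwards from the end of the chain, never becomes negative. This leads to a sharp threshold for coverage in Section 4, and to the growth rate of the set in Section 5.

Section 6 shows that strong independence behaves differently. It is attractive because it yields fewer maximal sequences [5, Section 11]. We prove that, unless it is nearly vacuous, it almost always discards the true one.

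In Section 7 we turn to contaminated models. There the critical imprecision is determined by the gap between the Shannon entropy and the min-entropy of the posterior. All proofs are collected in an appendix.

## 2. A reminder on imprecise hidden Markov models

### 2.1. Local models

The states $X_1,\dots,X_n$ take values in a set $\mathcal X$ with $m\ge2$ elements, and the outputs $O_1,\dots,O_n$ in a finite set $\mathcal O$. We add a dummy initial state $x_0=*$.

A stationary iHMM consists of credal sets, that is, closed convex sets of mass functions. For each $z\in\mathcal X\cup\{*\}$ there is a set $\mathcal Q_z$ on $\mathcal X$ for the state following $z$. For each $x\in\mathcal X$ there is a set $\mathcal S_x$ on $\mathcal O$ for the output of $x$. We denote the lower and upper probabilities of singletons by $\underline Q,\overline Q,\underline S,\overline S$, and let

$$
\ell(z,x,o):=\log\big(\underline Q(x|z)\,\underline S(o|x)\big),\qquad
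u(z,x,o):=\log\big(\overline Q(x|z)\,\overline S(o|x)\big).
$$

We make two assumptions.

- **A1.** All local lower probabilities of singletons are at least $\gamma>0$.
- **A2.** $u-\ell\ge\delta>0$ everywhere.

Both hold for an $\epsilon$-contamination, with $0<\epsilon<1$, of an HMM with positive probabilities. We write $b:=\log(1/\gamma)$, so that $u$ and $\ell$ take values in $[-2b,0]$.

### 2.2. The joint model

The joint model of Ref. [5, Section 3.3] is built by alternating marginal extension and independent natural extension. Under A1, the first operation constrains a marginal and the conditionals given it, and the second constrains the conditionals in both directions [6, 15]. Unwinding the recursion gives the joint credal set $\mathcal P_n(z)$ for initial state $x_0=z$. It consists of the positive mass functions $p$ on $(\mathcal X\times\mathcal O)^n$ such that, for all $k$,

$$
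p(X_k=\cdot\mid x_{1:k-1},o_{1:k-1})\in\mathcal Q_{x_{k-1}},\qquad
p(O_k=\cdot\mid\text{all other variables})\in\mathcal S_{x_k}. \tag{1}
$$

### 2.3. Maximal state sequences

Given $o_{1:n}$, a sequence $y_{1:n}$ *dominates* $x_{1:n}$ if $p(y_{1:n},o_{1:n})>p(x_{1:n},o_{1:n})$ for all $p\in\mathcal P_n(*)$. The undominated sequences are called *maximal*, and they form the set $\operatorname{opt}(o_{1:n})$.

We use the following consequence of the recursions in Ref. [5, Section 4.4]. Let

$$
\alpha(x_{k:n}):=\overline S(o_k|x_k)\prod_{i=k+1}^n\overline Q(x_i|x_{i-1})\overline S(o_i|x_i),
$$

and define $\beta$ in the same way with lower probabilities. Under A1, $x_{1:n}$ is maximal if and only if it passes, for each $k\in\{1,\dots,n\}$, the following *test $k$*:

$$
\theta\,\beta(y_{k:n})\le\alpha(x_{k:n})\ \text{ for all $y_{k:n}$ with $y_k\ne x_k$},\qquad\text{where }\ 
\theta:=\min_{q\in\mathcal Q_{x_{k-1}}}\frac{q(y_k)}{q(x_k)}. \tag{2}
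$$

## 3. Basic notions

### 3.1. Sources and coverage

The data are generated by a *source*. This is a second stationary iHMM on the same spaces, with joint credal sets $\mathcal P^\circ_n(z)$. It satisfies A1, with the same $\gamma$, but need not satisfy A2. It may be an ordinary HMM, in which case we call it *precise*. It may also be the estimating model itself. The *coverage* is the lower probability

$$
c_n:=\min_{p\in\mathcal P_n^\circ(*)}p\big(X_{1:n}\in\operatorname{opt}(O_{1:n})\big).
$$

### 3.2. Margins

For given states and outputs, and $0\le j\le k$, let

$$
U_{j,k}:=\sum_{i=j+1}^k u(x_{i-1},x_i,o_i),\qquad
V_{j,k}:=\max_{y_{j:k}:\ y_j=x_j}\ \sum_{i=j+1}^k\ell(y_{i-1},y_i,o_i).
$$

We call $G_{j,k}:=U_{j,k}-V_{j,k}$ the *margin*. Changing $x_j$ affects a single transition, and so changes $V_{j,k}$ by at most $b$. Consequently

$$
|G_{j,k}|\le2b(k-j),\qquad |G_{i,k}-G_{i,j}-G_{j,k}|\le b\quad(i\le j\le k), \tag{3}
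$$

and the second inequality also holds for $V$.

We call $x_{j+1:k}$ a *best continuation* if it maximises $U_{j,k}$ for the given $x_j$ and outputs. By A2, it then has $G_{j,k}\ge\delta(k-j)$. Every tail of a best continuation is again a best continuation.

**Proposition 1.**

1. *If $x_{1:n}$ is maximal, then $G_{j,n}\ge0$ for all $0\le j\le n$. The converse holds if all $\mathcal Q_z$ are $\epsilon$-contaminations of mass functions.*
2. *Let $K\ge0$ and $\delta(n-k)\ge K+2b$. If $G_{j,k}\ge-K$ for all $j\le k$ and $x_{k+1:n}$ is a best continuation, then $x_{1:n}$ is maximal.*

So a sufficiently good ending compensates for any bounded deficit, wherever it was incurred.

## 4. Covering the true state sequence

Define the *drift*

$$
D:=\lim_{n\to\infty}\frac1n\min_{p\in\mathcal P^\circ_n(*)}E_p(G_{0,n}).
$$

**Theorem 2 (Coverage threshold).** *The drift exists for every source, and:*

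1. *if $D<0$, then $c_n$ tends to zero exponentially fast;*
2. *if $D=0$, then $c_n$ tends to zero;*
3. *if $D>0$, then $\inf_n c_n>0$.*

*If the source is precise, then $c_n$ has a limit $c_\infty$. If moreover $D\ge0$, then*

$$
C^{-1}\big(D+n^{-1/2}\big)\le c_n\le C\big(D+n^{-1/2}\big)\qquad\text{for all }n\ge1, \tag{4}
$$

*where $C$ depends only on $\gamma$ and $\delta$.*

No condition on the uniqueness or the regeneration of Viterbi sequences is needed. The proof counts the records of $G_{0,n}$, following the method that Aurzada, Guillotin-Plantard and Pène [2] use for processes with stationary increments. Margins are only almost additive, and imprecise sources need not have stationary laws. Proposition 1(2) absorbs the resulting errors.

The square-root law in (4) does not extend to imprecise sources.

**Proposition 3.** *For every $\kappa>0$ there is an iHMM satisfying A1 and A2 that, taken as its own source, has $D=0$ and $c_n=O(n^{-\kappa})$.*

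The reason is that an imprecise source can vary the volatility of the margin. That such control can change a polynomial decay rate is known from Gurel-Gurevich, Peres and Zeitouni [9], who use it to keep a walk near the origin.

## 5. The number of maximal sequences

Consider a precise source. By almost additivity and Kingman's theorem [10], the limits

$$
\lambda:=\lim_{n\to\infty}\frac{V_{0,n}}n,\qquad
\Lambda(t):=\lim_{n\to\infty}\frac1n\log\sum_{x_{1:n}}e^{tU_{0,n}}\quad(t\ge0)
$$

exist almost surely and are constant. Let $H:=\lim_n\frac1nH(X_{1:n}|O_{1:n})$ be the conditional entropy rate of the source. Let $\bar u:=m^{-2}\sum_{z,x\in\mathcal X}E\,u(z,x,O)$, where $O$ has the stationary output distribution.

**Theorem 4 (Growth rate).** *Let $L:=\lceil6b/\delta\rceil$.*

1. *For every output sequence, $|\operatorname{opt}(o_{1:n})|\ge m^{\lfloor(n-L)/(L+1)\rfloor}$.*
2. *For a precise source, almost surely,*
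$$
\frac1n\log|\operatorname{opt}(O_{1:n})|\ \to\ h:=\inf_{t\ge0}\big(\Lambda(t)-t\lambda\big).
$$
3. *We have $h<\log m$ if and only if $\bar u<\lambda$. If $D\ge0$, then $h\ge H$.*

The small sets observed in Ref. [5] are therefore a feature of short chains. Under A1 and A2, there is no choice of parameters or outputs for which they persist.

The formula for $h$ is a Legendre transform of the kind familiar from large deviations [7]. It is what one expects from the single constraint $G_{0,n}\ge0$, and the theorem says that the other constraints cost nothing on the exponential scale.

The rate $H$ is the natural benchmark. By the Shannon–McMillan–Breiman theorem, any set estimator with a smaller growth rate has vanishing coverage.

## 6. Comparison with strong independence

Under strong independence [3], the joint credal set is the convex hull of the products $\prod_kq_k(x_k|x_{k-1})s_k(o_k|x_k)$. Here $q_k(\cdot|z)\in\mathcal Q_z$ and $s_k(\cdot|x)\in\mathcal S_x$ are chosen separately for each $k$, $z$ and $x$. We denote the corresponding set of maximal sequences by $\operatorname{opt}^{\rm s}(o_{1:n})$. These products satisfy (1), so $\operatorname{opt}^{\rm s}\subseteq\operatorname{opt}$.

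**Theorem 5 (Dichotomy for strong independence).** *For every iHMM satisfying A1 and A2, one of the following holds.*

1. *For every source, even the upper probability of $X_{1:n}\in\operatorname{opt}^{\rm s}(O_{1:n})$ tends to zero exponentially fast.*
2. *There is an $L'$ such that, for all $n>2L'$ and all $o_{1:n}$, every choice of $x_{L'+1:n-L'}$ is the middle part of an element of $\operatorname{opt}^{\rm s}(o_{1:n})$.*

Under strong independence, the factors shared by two sequences cancel, so a single unlucky stretch eliminates the true sequence. Under epistemic irrelevance, the imprecision of all later steps still counts in its favour. This is the effect that Ref. [5, Section 9] describes as dilation, and it is what makes coverage possible.

## 7. Choosing the imprecision of a contaminated model

### 7.1. Three regimes

Let the source be a precise HMM with positive transition probabilities $q$, positive emission probabilities $s$ and stationary state distribution $\pi$. We call it *trivial* if all $q(\cdot|x)$, $x\in\mathcal X$, are uniform and all $s(\cdot|x)$ coincide.

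As in the experiments of Ref. [5, Section 8], we keep the emissions precise, and $\epsilon$-contaminate the marginal and transition models. This gives $\underline Q=(1-\epsilon)q$ and $\overline Q=(1-\epsilon)q+\epsilon$. Let

$$
g(z,x):=\log\Big(1+\frac{\epsilon}{(1-\epsilon)q(x|z)}\Big),\qquad
J(\epsilon):=\sum_{z,x\in\mathcal X}\pi(z)q(x|z)g(z,x).
$$

Let $H_\infty:=-\lim_n\frac1n\log\max_{x_{1:n}}p(x_{1:n}|O_{1:n})$ be the min-entropy rate of the posterior. This is the asymptotic logarithmic risk of the Viterbi sequence studied in Ref. [11].

**Theorem 6.** *For every non-trivial source of this kind, there are $0<\epsilon_c<\epsilon_v<1$ with the following properties.*

1. *The drift is $D=J(\epsilon)-(H-H_\infty)$, and $\epsilon_c$ is its unique zero.*
2. *The coverage decays exponentially for $\epsilon<\epsilon_c$, and is of order $n^{-1/2}$ for $\epsilon=\epsilon_c$. For $\epsilon>\epsilon_c$ it has a positive limit, which is of order $\epsilon-\epsilon_c$ as $\epsilon\downarrow\epsilon_c$.*
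3. *We have $h<\log m$ if and only if $\epsilon<\epsilon_v$.*
4. *For all $\epsilon<\epsilon_v$, the coverage of $\operatorname{opt}^{\rm s}$ decays exponentially.*

For $\epsilon_c<\epsilon<\epsilon_v$, then, the epistemic estimator retains an exponentially small fraction of all sequences and still has non-vanishing coverage. Passing to strong independence destroys that coverage.

### 7.2. A binary illustration

**Example 1.** Let the states be independent fair bits, each reported incorrectly with probability $\eta<1/2$. Put

$$
\delta=\log\frac{1+\epsilon}{1-\epsilon},\qquad a=\log\frac{1-\eta}{\eta},\qquad\rho=\frac\delta a.
$$

By Proposition 1, a sequence is maximal if and only if each of its tails disagrees with the outputs in at most a fraction $\rho$ of its positions. With $H_2$ the binary entropy function, we find

$$
D=a(\rho-\eta),\qquad h=H_2(\min\{\rho,1/2\}),\qquad H=H_2(\eta).
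$$

At the threshold, $h$ equals the benchmark $H$.

By the ballot theorem [14], a random walk with integer steps at most $1$ and mean $\mu$ is positive at all times $r\ge1$ with probability $\max\{\mu,0\}$. If $1/\rho$ is an integer and $\rho>\eta$, this gives

$$
c_\infty=\frac{1-\eta/\rho}{1-\eta}.
$$

Under strong independence, correcting an interior run of $r$ errors changes the logarithm of the probability by $ra-(r+1)\delta$ in the least favourable case. So the strong coverage decays exponentially whenever $\rho<1$. For $\rho\ge1$, all sequences are strongly maximal.

For $\eta=0.01$ we get $\epsilon_c\approx0.023$ and $\epsilon_v\approx0.82$. The choice $\rho=0.1$, or $\epsilon\approx0.23$, gives a limiting coverage of about $91\%$, with roughly $2^{0.47n}$ of the $2^n$ sequences. The strong coverage tends to zero for every $\epsilon<0.98$. ♦

### 7.3. Rare observation errors

Now let $\mathcal O=\mathcal X$ and $s(o|x)=\eta\,\sigma(o|x)$ for $o\ne x$. The positive numbers $q(x|z)$ and $\sigma(o|x)$ are fixed, and we normalise $\sigma$ so that $\eta$ is the stationary error probability.

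**Theorem 7.** *Let $\eta\to0$ and $m\epsilon/(\eta\log(1/\eta))\to K\in(0,\infty)$. Then*

$$
H\sim\eta\log(1/\eta),\qquad h\sim m\epsilon,\qquad
c_\infty=\max\Big\{0,\,1-\frac Hh\Big\}+o(1).
$$

Neither the transition matrix nor the pattern of errors appears in this limit. To obtain $95\%$ coverage, one needs $\epsilon\sim20\,\eta\log(1/\eta)/m$, and the set then grows at twenty times the benchmark rate.

## 8. Conclusions

Epistemic irrelevance is often adopted for its computational advantages. Our results give it a statistical one as well: its maximal sequences can discard almost everything and keep the truth with non-vanishing probability, which those obtained under strong independence cannot do. The price is an exponentially large set. For long chains, it is therefore more useful to test given candidates by (2) than to list all solutions.

Two matters remain open. Ref. [5] allows lower probabilities to be zero, which our arguments exclude. And for a general imprecise source with $D=0$, we have not determined the rate at which the coverage vanishes.

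## Appendix A. Proofs of main results

Throughout, $L=\lceil6b/\delta\rceil$, and $C$ is a positive constant that may change from line to line. We let $\mathcal F_k$ be generated by the first $k$ state–output pairs, and put $R_n:=\max_{0\le k\le n}G_{0,k}$. Three properties of the source follow from (1), A1 and the convexity of the local credal sets.

- **S1.** Given $\mathcal F_j$, the law of the next $k$ pairs belongs to $\mathcal P_k^\circ(X_j)$.
- **S2.** An element of $\mathcal P^\circ_j(z)$, followed by an element of $\mathcal P^\circ_k(X_j)$ that is chosen as a function of $X_j$ only, belongs to $\mathcal P^\circ_{j+k}(z)$.
- **S3.** Given $\mathcal F_j$, every specification of the next $k$ pairs has probability at least $\gamma^{2k}$.

**Proof of Proposition 1.** By evaluating the ratio in (2) at mass functions that attain $\underline Q(y_k|x_{k-1})$ and $\overline Q(x_k|x_{k-1})$, we find, suppressing $x_{k-1}$,

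$$
\frac{\underline Q(y_k)}{\overline Q(x_k)}\le\theta\le\min\Big\{\frac{\underline Q(y_k)}{\gamma},\ \frac{\overline Q(y_k)}{\overline Q(x_k)}\Big\}. \tag{5}
$$

Let $x_{1:n}$ be maximal, and let $y_{j:n}$ attain $V_{j,n}$. If $y_{j:n}=x_{j:n}$, then $G_{j,n}\ge0$ because $\ell\le u$. Otherwise, let $k>j$ be the first position where they differ. Test $k$ and the left inequality in (5) give $\underline Q(y_k)\beta(y_{k:n})\le\overline Q(x_k)\alpha(x_{k:n})$. Using $\ell\le u$ for the positions before $k$, we again get $G_{j,n}\ge0$.

For contaminations, the left inequality in (5) is an equality. In that case $G_{k-1,n}\ge0$ implies test $k$, which proves the converse.

In general, the first upper bound in (5) shows that test $k$ is passed if $G_{k-1,n}\ge b$. The second shows that it is passed if $x_{k:n}$ is a best continuation. In the situation of statement (2), the latter deals with the tests $k+1,\dots,n$. For $j<k$, (3) gives $G_{j,n}\ge-K+\delta(n-k)-b\ge b$, which deals with test $j+1$. □

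**Proof of Theorem 2.** The drift exists by Lemma 8 below.

*The case $D<0$.* By Proposition 1, $c_n\le p(G_{0,n}\ge0)$ for every $p$. Now apply (7) below with $\zeta=-D$.

*The case $D>0$.* By (3), $G_{j,k}<-K$ is only possible if $k-j>K/(2b)$. So (6) below, with $\zeta=D$, and a union bound yield a $K$ such that

$$
p(G_{j,k}\ge-K\text{ for all }j\le k)\ge\tfrac12\qquad\text{for all $k$ and $p$}.
$$

Let $r=\lceil(K+2b)/\delta\rceil$. Proposition 1(2) and S3 give $c_n\ge\gamma^{2r}/2$ for $n\ge r$. For $n<r$ we have $c_n\ge\gamma^{2n}$, since maximal sequences exist.

*The case $D=0$.* Lemma 9 below gives $nc_n\le C(1+E_pR_n)$ for every $p$. Choose $p$ to minimise $E_pG_{0,n}$, so that $E_pG_{0,n}\le C_0$ by Lemma 8. For any $\zeta>0$, (3) gives

$$
R_n\le G_{0,n}+b+\max_j(-G_{j,n})
\le G_{0,n}+b+\zeta n+\sum_{j<n}2b(n-j)\,\mathbb I_{\{G_{j,n}\le-\zeta(n-j)\}}.
$$

By (6), the last sum has an expectation that is bounded in $n$. Hence $\limsup c_n\le C\zeta$, with $C$ independent of $\zeta$, and $c_n\to0$.

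*Convergence for a precise source.* For $n>r$, the last $r$ tests are a fixed condition on the last $r+1$ pairs, whose law converges to the stationary one. So $\limsup c_n$ is at most the probability that a stationary sequence $(X_i,O_i)_{i\le0}$ passes all tests.

If $D>0$, then $c_n$ converges to this probability. Indeed, failing test $k$ requires $G_{k-1,n}<b$. By (6), with $\zeta=D/2$, the probability that any test before the last $r$ fails therefore tends to zero as $r\to\infty$, uniformly in $n$. If $D\le0$, we already know that $c_n\to0$.

*The bounds (4).* Let the source be precise and $D\ge0$. From here on, constants depend only on $\gamma$ and $\delta$. We use a martingale approximation in the manner of Gordin [8]. Fix $N$ and let $M_k:=E(G_{0,N}|\mathcal F_k)-E(G_{0,N})$. By (3) and Lemma 8,

$$
|M_k-(G_{0,k}-kD)|\le C_1:=b+2C_0 .
$$

So $M$ has bounded increments, and Doob's inequality gives $ER_N\le ND+C\sqrt N$. We claim that also

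$$
ER_N\ge C^{-1}(ND+\sqrt N)-C.
$$

We have $ER_N\ge EG_{0,N}\ge ND-C_0$, which suffices if $D>\delta/2$. If $D\le\delta/2$, choose an integer $B$ with $\delta B/2\ge2C_1+b+1$. Given $\mathcal F_k$, the next $B$ states form a best continuation with probability at least $\gamma^{2B}$, and then

$$
M_{k+B}-M_k\ge\delta B-b-BD-2C_1\ge1.
$$

Hence $EM_N^2\ge\gamma^{2B}\lfloor N/B\rfloor$. Azuma's inequality gives $EM_N^4\le CN^2$. By Hölder's inequality, for $N\ge B$,

$$
E|M_N|\ge(EM_N^2)^{3/2}(EM_N^4)^{-1/2}\ge C^{-1}\sqrt N.
$$

Since $R_N\ge\max\{M_N,0\}-C_1$ and $EM_N=0$, we get $ER_N\ge\frac12E|M_N|-C_1$. Together with $ER_N\ge ND-C_0$, this proves the claim.

With $r_n$ as in Lemma 9, that lemma now gives

$$
C^{-1}(ND+\sqrt N)-C\le\sum_{n=1}^Nr_n\le C(ND+\sqrt N).
$$

The upper bound in (4) follows because $\gamma c_N\le r_n$ for all $n\le N$.

For the lower bound, Lemma 9(1) also gives $r_n\le\gamma^{-2L}c_{n+L}\le\gamma^{-2L-1}r_N$ for $n\ge N$. So for every positive integer $A$,

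$$
C^{-1}\sqrt A\,(ND+\sqrt N)-C\le\sum_{n=1}^{AN}r_n\le C(ND+\sqrt N)+CANr_N.
$$

A large enough constant $A$ yields $r_N\ge C^{-1}(D+N^{-1/2})$. It remains to use $c_{N+L}\ge\gamma^{2L}r_N$, and $c_n\ge\gamma^{2L}$ for $n\le L$. □

**Lemma 8.** *Let $\mu_n(z):=\min_{p\in\mathcal P_n^\circ(z)}E_pG_{0,n}$, where $x_0=z$. Then $D$ exists, and $|\mu_n(z)-nD|\le C_0:=b+12b/\gamma$ for all $n$ and $z$. Moreover, for every $\zeta>0$ there is a $C$ such that*

$$
p\big(G_{j,n}\le(n-j)(D-\zeta)\big)\le Ce^{-(n-j)/C}\quad\text{for all $j\le n$ and all }p\in\mathcal P_n^\circ(*), \tag{6}
$$

$$
p\big(G_{0,n}\ge n(D+\zeta)\big)\le Ce^{-n/C}\quad\text{for all $n$ and some }p\in\mathcal P_n^\circ(*). \tag{7}
$$

*Proof.* By (3), S1 and S2, $\mu_{n+1}(z)$ is within $3b$ of $\min_q\sum_xq(x)\mu_n(x)$, where $q$ ranges over the source's transition model at $z$. Since $q\ge\gamma$, this minimum lies in an interval that does not depend on $z$, and whose length is at most $(1-\gamma)\operatorname{osc}\mu_n$. Here $\operatorname{osc}$ denotes maximum minus minimum. So $\operatorname{osc}\mu_{n+1}\le(1-\gamma)\operatorname{osc}\mu_n+6b$, and therefore $\operatorname{osc}\mu_n\le6b/\gamma$.

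Using (3), S1 and S2 again,

$$
|\mu_{n+k}(*)-\mu_n(*)-\mu_k(*)|\le b+6b/\gamma.
$$

Fekete's lemma, applied in both directions, shows that $D$ exists and that $|\mu_n(*)-nD|\le b+6b/\gamma$. This proves the first statement.

Now cut the interval into blocks of length $B\ge2(C_0+b)/\zeta$ and a remainder. By (3), the total margin differs from the sum of the block margins by at most $b$ per block, plus a constant. The block margins are bounded, and by S1 their conditional means are at least $BD-C_0$. Azuma's inequality gives (6).

For (7), use S2 to concatenate minimising laws. The conditional means are then at most $BD+C_0$, and the same argument applies. □

**Lemma 9.** *Let $A_n$ be the event that $G_{j,n}\ge-3b$ for all $0\le j\le n$, and let $r_n:=\min_{p\in\mathcal P_n^\circ(*)}p(A_n)$. For $1\le n\le N$ and $p\in\mathcal P^\circ_N(*)$:*

1. $\gamma c_N\le r_n\le\gamma^{-2L}c_{n+L}$;
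2. $\dfrac{E_pR_N}{3b}\le\displaystyle\sum_{n=1}^Np(A_n)\le L+\dfrac{L\gamma^{-2L}}{b}E_pR_N$.

*Proof.* For $z\in\mathcal X$, let $\psi(z)$ be the minimum over $\mathcal P^\circ_{n-1}(z)$ of the probability that $G_{j,n-1}\ge0$ for all $0\le j\le n-1$. Use the minimising laws for the last $n-1$ of the $N$ pairs. By S2 and Proposition 1(1), this gives $c_N\le\max_z\psi(z)$.

On the other hand, if $G_{j,n}\ge0$ for all $1\le j\le n$, then $A_n$ occurs, by (3). Conditioning on $X_1=z$ and using S1 gives $r_n\ge\gamma\psi(z)$ for every $z$. This proves the first inequality in statement (1). The second follows from S3 and Proposition 1(2), with $K=3b$.

If $R_n>R_{n-1}$, then (3) shows that $A_n$ occurs and that $R_n-R_{n-1}\le3b$. This proves the first inequality in statement (2).

Conversely, on $A_n$ we have $G_{0,n}\ge R_n-4b$. If a best continuation of length $L$ follows, then $G_{0,n+L}\ge R_n-4b+6b-b=R_n+b$. By S3,

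$$
E_p(R_{n+L}-R_n)\ge b\gamma^{2L}p(A_n)\qquad\text{for }n\le N-L.
$$

The left-hand sides sum to at most $LE_pR_N$, and each of the remaining $p(A_n)$ is at most one. □

**Proof of Proposition 3.** Let $k\ge2$ and $w=1/(8k)$. There is a single output symbol, and there are $k$ *high*, $4k$ *low* and $8k-4$ *middle* states. Every $\mathcal Q_z$ is the segment between the following two mass functions.

| | High states | Each low state | Each middle state |
|---|---|---|---|
| Fast | $2w$ each | $w/2$ | $1/(16k-8)$ |
| Slow | $w$ for one, $w/(k-1)$ for each other | $w/(2k)$ | $w$ |

A1 and A2 hold. The upper probabilities of high, low and middle states are $2w$, $w/2$ and $w$, and the largest lower probability is $w$. So $G_{0,j}/\log2$ is a walk with steps $+1$, $-1$ and $0$, respectively. Both mass functions give equal total mass to the high and the low states, so $D=0$.

A step is non-zero with probability $1/2$ in fast mode, and $1/(2k)$ in slow mode. Since there is only one output, (1) allows the mode to depend on the past in any way. The process $Y_j:=(R_j-G_{0,j})/\log2$ is a reflected walk, and maximality implies $Y_n=0$.

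Choose, in this order, $M$ with $3e^{-M}\le4^{-\kappa}$, a positive integer $s$ with $2\cdot4^{-s}\le e^{-2M}$, and $k$ with $\exp(6M^24^s/k)\le2$. Let $d_i:=2^{i-s}$ and $f_i(y):=\exp(-2My/d_i)$, and let $i_0$ be the first $i$ with $d_i\ge2M$. For $i\ge i_0$ with $4^{i+1}\le n$, *phase $i$* runs from time $n-4^{i+1}$ to time $n-4^i$. In this phase, we use the fast mode until $Y\ge d_i$, and the slow mode afterwards.

A fast step increases $Y^2$ by at least $1/4$ in the mean. So the expected time to reach $d_i$ is at most $4d_i^2$, and the probability of not reaching it during the phase is at most $4d_i^2/(3\cdot4^i)\le e^{-2M}$.

A slow step multiplies the mean of $f_i(Y)$ by at most $\exp\big((2M/d_i)^2/(2k)\big)$, because $\cosh t-1\le t^2$ for $|t|\le1$. Over the whole phase, these factors multiply to at most $2$.

If the phase starts at $y$, the mean of $f_i(Y)$ at its end is therefore at most $2f_i(y)$ for $y\ge d_i$, and at most $3e^{-2M}$ for $y<d_i$. In both cases it is at most $3e^{-M}f_{i+1}(y)$. Iterating over the phases gives $Ef_{i_0}(Y_{n-4^{i_0}})=O(n^{-\kappa})$. Finally, $Y_n=0$ implies $Y_{n-4^{i_0}}\le4^{i_0}$, so Markov's inequality concludes the proof. □

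**Proof of Theorem 4.** *Statement (1).* Form $\lfloor(n-L)/(L+1)\rfloor$ blocks of length $L+1$, ending at position $k$. In each block, choose the first state freely, and follow it by a best continuation of length $L$. By (3), each block has margin at least $\delta L-3b\ge3b$. Each proper tail of a block has non-negative margin. Using (3) again, $G_{j,k}\ge0$ for all $j\le k$. By Proposition 1(2), a best continuation extends each of these prefixes to a maximal sequence.

*Statement (2).* We may take the source to be stationary, since this does not change the null sets. Maximal sequences satisfy $U_{0,n}\ge V_{0,n}$, so

$$
|\operatorname{opt}(O_{1:n})|\le e^{-tV_{0,n}}\sum_{x_{1:n}}e^{tU_{0,n}}.
$$

Applying this for all rational $t\ge0$ gives the upper bound, because $\Lambda$ is continuous.

For the lower bound, fix $B\ge4b/\delta$ and let $\Lambda_B(t):=B^{-1}E\log\sum_{x_{1:B}}e^{tU_{0,B}}$. This is a smooth convex function with $\Lambda_B(0)=\log m$. Almost additivity gives

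$$
|\Lambda_B(t)-\Lambda(t)|\le tb/B,\qquad|B^{-1}EV_{0,B}-\lambda|\le b/B .
$$

By A2, $\Lambda_B(t)\ge t(\lambda+\delta-b/B)$. For $t_0:=2\delta^{-1}\log m$, convexity then gives

$$
\Lambda_B'(t_0)\ge\frac{\Lambda_B(t_0)-\log m}{t_0}\ge\lambda+\frac bB.
$$

Let $t\in[0,t_0]$ be the smallest number with $\Lambda'_B(t)\ge\lambda+b/B$. Either $t=0$ or equality holds, so

$$
h_B:=\Lambda_B(t)-t\Lambda_B'(t)=\Lambda_B(t)-t(\lambda+b/B)\ge h-2t_0b/B.
$$

Given the outputs, draw a state sequence $Y$ independently in blocks of length $B$. The $i$-th block gets probability proportional to $e^{tU^{(i)}}$, where $U^{(i)}$ is $U_{0,B}$ evaluated on that block, with predecessor $*$. Call this conditional law $\nu$.

Together with the blocks of the source, the blocks of $Y$ form an irreducible finite Markov chain. Almost surely, therefore, the averages of $U^{(i)}$ converge to $B\Lambda_B'(t)$, and $-k^{-1}\log\nu(Y_{1:k})\to h_B$ along multiples $k$ of $B$. Put

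$$
T_k:=\sum_{i\le k/B}(U^{(i)}-b)-V_{0,k}.
$$

Then $T_k/k$ converges to $\Lambda_B'(t)-b/B-\lambda\ge0$. The margins of $Y$ satisfy $G_{j,k}\ge T_k-T_j-2bB-b$. Hence $\min_{j\le k}G_{j,k}\ge-o(k)$ almost surely.

Fix $\zeta\in(0,1)$ and let $k=B\lfloor(1-\zeta)n/B\rfloor$. Almost surely, for all large $n$, two things hold: $\nu(Y_{1:k})\le e^{-k(h_B-\zeta)}$ and, by Proposition 1(2), $Y_{1:k}$ extends to an element of $\operatorname{opt}(O_{1:n})$. By Fubini's theorem, for almost every output sequence, the $\nu$-probability that both hold tends to one. Eventually, then,

$$
|\operatorname{opt}(O_{1:n})|\ge\tfrac12e^{k(h_B-\zeta)}.
$$

Now let $\zeta\to0$ and $B\to\infty$.

*Statement (3).* For any law on $\mathcal X^n$, Jensen's inequality shows that $\log\sum_xe^{tU_{0,n}}$ is at least the entropy of that law plus $t$ times its expectation of $U_{0,n}$. The true posterior gives $\Lambda(t)\ge H+t(D+\lambda)$, so $D\ge0$ implies $h\ge H$. The uniform law gives $\Lambda(t)\ge\log m+t\bar u$, so $\bar u\ge\lambda$ implies $h=\log m$.

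If $\bar u<\lambda$, choose $B$ with $2b/B<\lambda-\bar u$. Since $\Lambda(t)\le\Lambda_B(t)+tb/B$ and $\Lambda_B'(0)\le\bar u+b/B$, we get $\Lambda(t)-t\lambda<\log m$ for small $t>0$. □

**Proof of Theorem 5.** Given outputs and two state sequences $x$ and $y$, let

$$
\varphi_k:=\min\log\frac{q'(y_k)s'(o_k)}{q(x_k)s(o_k)}.
$$

The minimum is over $q\in\mathcal Q_{x_{k-1}}$, $q'\in\mathcal Q_{y_{k-1}}$, $s\in\mathcal S_{x_k}$ and $s'\in\mathcal S_{y_k}$, subject to $q=q'$ if $x_{k-1}=y_{k-1}$, and to $s=s'$ if $x_k=y_k$. The choices at different times are separate, so $y$ strongly dominates $x$ if and only if $\sum_k\varphi_k>0$. We have $|\varphi_k|\le2b$, and $\varphi_k=0$ if the sequences agree at both $k-1$ and $k$.

A *defect* consists of $x_{0:r},y_{0:r}\in\mathcal X^{r+1}$ and $o_{1:r}$ such that $x_0=y_0$, $x_r=y_r$ and $\sum_{k=1}^r\varphi_k>0$.

Suppose there is a defect. Any state–output sequence that contains its pattern $(x_{0:r},o_{1:r})$ is strongly dominated. By S3, the probability of avoiding this pattern is at most $(1-\gamma^{2r+2})^{\lfloor n/(r+1)\rfloor}$ for every $p$. This is the first alternative.

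Suppose there is no defect. Choose mass functions $q(\cdot|z)$ and $s(\cdot|x)$ in the relative interiors of the local credal sets, and let $\omega(z,x,o):=\log(q(x|z)s(o|x))$. By A2, $u-\omega\ge\delta'$ for some $\delta'>0$. We always have

$$
\varphi_k\le\omega(y_{k-1},y_k,o_k)-\omega(x_{k-1},x_k,o_k).
$$

If the sequences differ at both $k-1$ and $k$, then $\varphi_k=\ell(y_{k-1},y_k,o_k)-u(x_{k-1},x_k,o_k)$, and this bound improves by $\delta'$.

Choose $L'$ with $\delta'(L'-1)\ge12b$, and call the first and the last $L'$ positions the *end zones*. Given the outputs and the middle part of $x$, fill in the end zones so as to maximise the total $\omega$-weight. We show that no $y$ strongly dominates the resulting $x$.

For an interval $I$, let $\Phi(I)$ be the value of $\sum_k\varphi_k$ when $x$ is replaced by $y$ on $I$ only. The sum for $y$ itself is the sum of $\Phi(I)$ over the maximal intervals of disagreement. For adjacent intervals $I$ and $I'$, we have $\Phi(I\cup I')\le\Phi(I)+\Phi(I')+6b$, since only the term at their junction is affected. There are three kinds of maximal intervals $I$.

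- If $I$ contains neither $1$ nor $n$, then $\Phi(I)\le0$, because there is no defect.
- If $I$ lies within an end zone, then $\Phi(I)\le0$, by the choice of $x$.
- Otherwise, $I$ consists of one or both end zones and an interval that contains neither $1$ nor $n$. By the choice of $x$ and the improved bound, each of these end zones contributes at most $-\delta'(L'-1)\le-12b$. The remaining interval contributes at most zero, and the junctions at most $12b$ in total. Again $\Phi(I)\le0$.

So $x\in\operatorname{opt}^{\rm s}(o_{1:n})$, which is the second alternative. □

**Proof of Theorem 6.** In this model,

$$
G_{0,n}=\sum_{i=1}^ng(X_{i-1},X_i)+\log p(X_{1:n}|O_{1:n})-\log\max_{x_{1:n}}p(x_{1:n}|O_{1:n}).
$$

This gives the formula for $D$. Let $\tilde D:=\bar u-\lambda$. Since $\lambda(\epsilon)=\lambda(0)+\log(1-\epsilon)$, both $D$ and $\tilde D$ are continuous and strictly increasing on $[0,1)$, and they tend to infinity as $\epsilon\to1$.

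We claim that $D>\tilde D$ on $[0,1)$, that is, that the stationary mean of $u$ exceeds $\bar u$. Let $f(t):=\log((1-\epsilon)t+\epsilon)$. Then $f$ is strictly concave and $tf(t)$ is convex, so for every $z\in\mathcal X$,

$$
\sum_xq(x|z)f(q(x|z))\ge f(1/m)\ge\frac1m\sum_xf(q(x|z)).
$$

The second inequality is strict unless $q(\cdot|z)$ is uniform. For a stationary pair $(X,O)$ and every $x$, Gibbs' inequality gives

$$
E\log s(O|X)=-H(O|X)\ge-H(O)\ge E\log s(O|x).
$$

The first inequality here is strict unless all $s(\cdot|x)$ coincide. Averaging and using non-triviality proves the claim.

Next, we show that $D(0)<0$. At $\epsilon=0$, suppose that any two state words of equal length, with the same first and the same last state, have the same weight for every output word. Then, for given outputs, all state sequences have the same value of $U_{0,n}$ up to a bounded term. This implies $D(0)=\tilde D(0)$, contradicting the claim.

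So some word can be strictly improved without changing its end states. It occurs, together with the required outputs, in a positive fraction of disjoint blocks. Improving all these occurrences shows that $D(0)<0$.

It follows that $D$ and $\tilde D$ have unique zeros, which satisfy $0<\epsilon_c<\epsilon_v<1$. Statement (2) follows from Theorem 2, because $J'>0$ and because $\gamma$ and $\delta$ can be chosen uniformly near $\epsilon_c$. Statement (3) follows from Theorem 4(3). If $h<\log m$, then $\operatorname{opt}^{\rm s}\subseteq\operatorname{opt}$ excludes the second alternative of Theorem 5, which proves statement (4). □

**Proof of Theorem 7.** We work with the stationary source and put $a:=\log(1/\eta)$. Constants do not depend on $\eta$.

For small $\eta$, the output sequence itself attains $V_{j,k}$. Indeed, changing a state to its output gains $a-O(1)$ in the emission term, and loses only $O(1)$ in the transition terms. Let $e_{j,k}$ be the number of *errors*, that is, of positions $i\in(j,k]$ with $x_i\ne o_i$. Then

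$$
G_{j,k}=W_{j,k}-a\,e_{j,k}+O(e_{j-1,k}),\qquad W_{j,k}:=\sum_{i=j+1}^kg(x_{i-1},x_i). \tag{8}
$$

The same holds if $W$ is computed along the outputs. Note that $g(z,x)\sim\epsilon/q(x|z)$, so that $J(\epsilon)\sim m\epsilon\sim K\eta a$.

*Entropy.* By the chain rule and the Markov property,

$$
H(X_0|O_0,X_{-1},X_1)\le H\le H(X_0|O_0).
$$

Under either conditioning, each state other than $O_0$ has a probability between two positive constant multiples of $\eta$, and the total of these probabilities has mean $\eta$. Both bounds are therefore $\eta a+O(\eta)$.

*Growth rate.* Let $\bar g:=Eg(O_0,O_1)\sim m\epsilon$, and use (8) along the outputs. It shows that $\Lambda(t)-t\lambda$ lies between the values of

$$
t\bar g+\log\big(1+(m-1)e^{-ta'}\big)
$$

for $a'=a\pm C$. The infimum of this expression over $t\ge0$ is $H_2(\rho)+\rho\log(m-1)$, where $\rho=\bar g/a'\sim K\eta$. Hence $h\sim K\eta a\sim m\epsilon$, and $H/h\to1/K$.

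*Coverage.* Write $W(r):=W_{-r,0}$. Let $1-\tau_i$ be the position of the $i$-th error, counting backwards from time $0$. By (8) and Proposition 1, passing all tests implies the first of the conditions

$$
W(\tau_i)\ge(a-C)i\ \text{ for all }i\ge1,\qquad\qquad W(\tau_i-1)\ge(a+C)i\ \text{ for all }i\ge1,
$$

and is implied by the second.

Condition on a realisation of the states whose backward transition frequencies converge to $\pi(z)q(x|z)$, as almost all do. The errors are then independent, each with probability $O(\eta)$. As $r\to\infty$ and $\eta\to0$, the last $r$ error probabilities sum to $\eta r(1+o(1))$, and $W(r)=m\epsilon r(1+o(1))$.

So any finite number of the $\eta\tau_i$ converge jointly in law to the points $T_i$ of a Poisson process of rate one. Both $W(\tau_i)/a$ and $W(\tau_i-1)/a$ converge to $KT_i$. The continuous-time ballot theorem [14] states that

$$
P(KT_i\ge i\text{ for all }i\ge1)=\max\{0,1-1/K\}.
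$$

Keeping finitely many of the constraints, and then letting their number grow, gives $\limsup c_\infty\le\max\{0,1-1/K\}$.

Finally, let $K>1$. By (8), $D\sim(K-1)\eta a>0$, so $c_\infty$ equals the probability of passing all tests. Choose $\zeta\in(1/K,1)$. For small $\eta$ and all $i\ge1$, the inequality $W(\tau_i-1)<(a+C)i$ requires at least $i$ errors among the last $\zeta i/\eta$ positions. By Chernoff's bound, this has conditional probability at most $e^{-i/C}$.

The constraints with large $i$ are therefore negligible, uniformly in small $\eta$. The conditional probability of passing all tests tends to $1-1/K$, and dominated convergence completes the proof. □
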